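# MOAT: Robust Out-of-distribution Detection from One Example by Mining the Attacker's Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier mining reduces the in-distribution data needed for robust out-of-distribution (OOD) detection, provided that informative outliers are available. We ask whether an attacker's own queries can serve as those outliers. We answer this in the Gaussian model of ATOM, with dimension $d$ and margin $\gamma$, against an attacker who knows the data distribution and makes $T$ adaptive queries. Every detector that is frozen after training, however randomized, needs $\Omega(\min\{\sqrt T/\gamma^2,\ d/\gamma^4\})$ in-distribution examples. This is tight when the first term is the smaller one. In contrast, our method, *Mining Outliers from Attack Traffic* (MOAT), needs a number of examples that is polylogarithmic in $T$ and **independent of the dimension**, with no auxiliary data. When $\gamma\gtrsim\sqrt{\log T}$, it answers all $T$ inputs correctly from **a single example**. A detector that knows the distribution needs the same margin, up to a constant.

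## 1 Introduction

A robust OOD detector must accept in-distribution (ID) inputs and reject OOD inputs, including those perturbed by an adversary. Chen, Li, Wu, Liang and Jha [1] proposed ATOM, which trains on outliers mined near the decision boundary. In their Gaussian model, fitting a robust ball to ID data alone takes about $d/\gamma^2$ examples. Mining from a pool that surrounds the ID data lowers this to about $d/\gamma^4$.

Such a pool may be hard to obtain, since it has to surround a distribution that the learner does not yet know. After deployment, however, one party has every reason to produce points near the boundary: the attacker. This suggests the following question.

> *Can a detector obtain its informative outliers from the attack itself, and how much ID data does it then need?*

There is good reason to doubt that it can. Each answer tells the attacker something about the training error, and a detector that updates on hostile inputs invites poisoning [5].

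We show that the detector can nevertheless win this exchange. It can arrange that every query which threatens its current estimate also improves that estimate, and that such queries run out before the attacker can use what they reveal. Our **key contributions** are:

- We give one attack that defeats every frozen detector trained on fewer than $c\min\{\sqrt T/\gamma^2,d/\gamma^4\}$ examples. It uses only accept/reject answers and assumes nothing about the architecture (Theorem 1).
- We propose MOAT, an efficient detector whose sample complexity against all $T$-query attacks does not depend on $d$. Its center, radius and mined points may all be public (Theorem 3).
- We show that one example per class suffices at the smallest margin, up to a constant, at which error-free detection is possible (Corollary 4).

**Table 1.** ID sample complexity. The last column gives orders of magnitude for $\gamma=d^{1/8}$, the example in [1], and $T=d^{3/2}$. The third row assumes $\gamma^4\le T\le d^2/\gamma^4$. The first two rows allow a stronger attacker than ours.

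| Detector | Attacker | Auxiliary pool | ID examples | Example |
|---|---|---|---|---|
| Ball [1] | white-box | no | $\tilde\Theta(d/\gamma^2)$ | $d^{3/4}$ |
| Ball with mining [1] | white-box | yes | $\tilde O(d/\gamma^4)$ | $d^{1/2}$ |
| Best frozen detector (ours) | $T$ queries | no | $\Theta(\sqrt T/\gamma^2)$ | $d^{1/2}$ |
| **MOAT** (ours) | $T$ queries | no | $O(1+(\log T)^{3/2}/\gamma^3)$ | **1** |

## 2 Preliminaries

**Data model.** Following [1], the in-distribution is $P=\mathcal N(\mu,\sigma^2I_d)$ with $\mu$ unknown, and $\gamma\in(0,\sqrt d)$ is a margin. We take $\sigma$ to be known and scale it to $1$. Unmarked norms are Euclidean. Call $x$ *far* if
$$\|x-\mu\|>\sqrt d+\gamma .$$
The test distributions in [1] put all but $\epsilon_\tau$ of their mass beyond distance $\tau=\sqrt d+\gamma+\epsilon\sqrt d$ from $\mu$. Every $\ell_\infty$ perturbation of size $\epsilon$ of such a point is far. Rejecting all far inputs therefore handles all these distributions and perturbations at once.

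**Robust detection under queries.** The detector receives $n\ge1$ examples from $P$ and then answers $T$ inputs in turn. In each round the attacker either chooses the input or calls an *honest* user, who draws a fresh input from $P$. The detector is not told which happened. The attacker knows $\mu$ and the algorithm, sees all inputs and answers, and has unlimited computation. She does not see the training examples or the detector's coins. Define
$$\mathrm{FNR}_T=\sup\Pr[\text{round }t\text{ is honest and }x_t\text{ is rejected}],$$
$$\mathrm{FPR}_T=\sup\Pr[x_t\text{ is far and is accepted}].$$
The suprema are over $\mu$, attackers and $t\le T$. The probabilities include the draw of the training data.

**Frozen detectors.** A detector is *frozen* if training produces a measurable function $f:\mathbb R^d\to[0,1]$, and each input $x$ is then accepted independently with probability $f(x)$. The function may depend on secret randomness. This covers neural networks, randomized smoothing and keyed defenses.

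**Notation.** The letters $C,c$ denote positive absolute constants, whose values may differ between occurrences. We have not optimized them.

## 3 Method

**Method overview: a conceptual example.** Suppose the detector publishes a center $u$ and approximately knows $A=\|\mu-u\|^2$. For an input $x$, put $z=x-u$. Then
$$\|x-\mu\|^2=\|z\|^2-2\langle z,\mu-u\rangle+A. \tag{1}$$
If the middle term is small, the public center gives the right answer. If it is large, then $x$ is informative, because moving $u$ along $\pm z$ brings it closer to $\mu$. This holds whoever sent $x$. Only $O(\sqrt d/\gamma)$ such moves are possible before the error is used up.

To tell the two cases apart, the detector consults a secret noisy copy of $\mu$. Each move leaks information about this secret. To exploit the leak, however, a new query must correlate with earlier queries more than an honest input would. The detector can test for that using public information alone.

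### 3.1 MOAT: Mining Outliers from Attack Traffic

**Initialization.** For a failure probability $\alpha\in(0,1)$, set
$$L=\log(20T/\alpha),\qquad h=\gamma\sqrt d/20,\qquad v=3/n .$$
A far point satisfies $\|x-\mu\|^2>d+40h$.

Let $\bar x$ be the training mean. Draw $\chi_1,\chi_2,\chi_3$ independently from $\mathcal N(0,vI)$, with average $\bar\chi$. The three vectors $\bar x+\chi_i-\bar\chi$ are independent $\mathcal N(\mu,vI)$ vectors, as their covariances show. This is Gaussian data fission [22], and it works for $n=1$. Name the vectors $u_0,y,y'$. The first is public and the other two are secret.

**Public state.** The detector keeps a log and a linear subspace $W$, with orthogonal projector $\Pi$. The subspace determines
$$u=u_0+\Pi(y-u_0),\qquad \hat A=vd-\|u-u_0\|^2,\qquad H=\max\{\hat A,h\}. \tag{2}$$
Here $\hat A$ estimates $A$, and $H$ sets the scale at which an input counts as informative.

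**Algorithm 1 (MOAT).** Start with $W=\{0\}$ and an empty log, and draw $\rho$. All variables $\rho,\nu$ are independent centered Laplace variables of scale $1/(16L)$. On input $x$, compute $u,\hat A,H$ from (2), put $z=x-u$, and proceed as follows.

1. **Screen.** Reject $x$ and end the round unless $\|z\|\le4\sqrt d$, $\|\Pi z\|^2\le h$, and every log entry $(z_s,H_s,u_s^+)$ satisfies
$$|\langle x-u_s^+,z_s\rangle|\le H_s+8\sqrt{dL}.$$
2. **Mine.** Draw $\nu$. Call $x$ *mined* if
$$|\langle z,y'-u\rangle|/H+\nu\ge\tfrac12+\rho .$$
In that case replace $W$ by $W+\mathrm{span}(z)$ and redraw $\rho$.
3. **Log.** Let $u^+,\hat A^+$ be the values of (2) after step 2. Append $(z,H,u^+)$ to the log, whether or not $x$ was mined.
4. **Answer.** The score of $x$ is $\|x-u^+\|^2+\hat A^+$ if $x$ was mined, and $\|z\|^2+3H$ otherwise. Accept $x$ exactly when its score is at most $d+30h$.

Step 4 is a ball detector of the kind studied in [1], with a changing center and radius. Round $t$ takes $O(dt)$ arithmetic operations.

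## 4 Theoretical Analysis

**Results overview.** **First**, we determine what a query attack costs a frozen detector. **Second**, we show that MOAT replaces the polynomial dependence on $T$ by a polylogarithmic one, without introducing any dependence on $d$. The proofs are in Appendix A.

### 4.1 Learning a Frozen Detector

**Theorem 1 (Attack on all frozen detectors).** *Let $\gamma\ge1$ and $T\ge3$. Every frozen detector trained on $n$ examples satisfies*
$$\mathrm{FNR}_T+\mathrm{FPR}_T\ \ge\ 1-e^{-\gamma^2/4}-C\gamma^2\left(\frac n{\sqrt T}+\sqrt{\frac nd}\right).$$

For large $\gamma$ and $n\ll\min\{\sqrt T/\gamma^2,d/\gamma^4\}$, a frozen detector is thus hardly better than a coin flip.

The attack starts from $P$ and slowly inflates its queries, using the answers to steer them towards acceptance. Inflation can lower the acceptance probability only through a Laplacian. Since the detector is uncertain about $\mu$, a large Laplacian forces a large gradient, and the attacker follows that gradient to recover the loss.

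The bound holds even if we count only accepted points beyond distance $\sqrt d+2\gamma$. These lie beyond $\tau$ whenever $\epsilon\sqrt d\le\gamma$, which the assumptions of [1, Proposition 1] imply.

A standard noise-addition argument [15] shows that the $\sqrt T$ term is sharp.

**Proposition 2.** *If $\gamma\ge C$ and $n\ge C\sqrt T/\gamma^2$, some frozen detector has $\mathrm{FNR}_T,\mathrm{FPR}_T\le0.05$.*

Hence, for $\gamma\ge C$ and $\gamma^4\le T\le d^2/\gamma^4$, the sample complexity of frozen detectors is $\Theta(\sqrt T/\gamma^2)$.

### 4.2 Learning with Query Mining

**Theorem 3 (Error bound with query mining).** *Suppose that, for a sufficiently large constant $C$,*
$$\gamma\ge C,\qquad n\ge\frac{CL}{\gamma^2}\left(1+\frac{\sqrt L}{\gamma}\right). \tag{3}$$
*For every $\mu$ and every attacker, there is an event $\mathcal E$ of probability at least $1-\alpha$ on which MOAT accepts no far input and mines only $O(\sqrt d/\gamma)$ inputs. Moreover, for each $t$,*
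$$\Pr[\mathcal E\text{ holds, round }t\text{ is honest, and }x_t\text{ is rejected}]\le4e^{-c\gamma^2}.$$
*In particular, $\mathrm{FPR}_T\le\alpha$ and $\mathrm{FNR}_T\le\alpha+4e^{-c\gamma^2}$. This remains true if the attacker also sees $u_0$, $W$, $u$, the log, and which inputs were mined.*

The theorem does not require any fraction of the traffic to be honest. It also rules out attacks that fill the log so as to lock honest users out.

**Corollary 4 (One example per class).** *Suppose there are $K\ge1$ classes $\mathcal N(\mu_j,I)$ with arbitrary means, and each honest input is a fresh draw from a class of the attacker's choice. Let $\gamma\ge C\sqrt{\log(20KT/\alpha)}$. Given one labeled example per class, there is an efficient detector that, with probability at least $1-2\alpha$, accepts every honest input and rejects every input that is far from all the means.*

**Remark.** The order of the margin in $T$ cannot be improved. For $\gamma\ge1$, an honest input is itself far with probability at least $e^{-C\gamma^2}$. Indeed, the density of $\|x-\mu\|$ is at least $c$ at its mode $\sqrt{d-1}$, and its logarithm has second derivative at least $-2$ beyond the mode. Once $T\ge e^{C\gamma^2}$, even a detector that knows $\mu$ must violate one of the two requirements with constant probability.

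## 5 Related Work

**OOD detection.** Outlier exposure [2] and outlier mining [1,3] use an auxiliary pool that is fixed before deployment. Du et al. [4] prove guarantees for unlabeled deployment data drawn from a fixed mixture. Detectors that update on hostile data can be poisoned [5]. Recent work certifies an adaptive OOD detector, but its guarantee excludes attackers who observe the outputs [6]. Such feedback is the main difficulty in our setting.

**Robustness to query attacks.** Our threat model follows Głuch and Urbanke [11], whose attacker knows the distribution but not the sample. They bound the number of queries needed to attack fixed classifiers. Stateful defenses [7,8] reject queries that resemble earlier ones, and our screen borrows this idea. Those defenses were broken by adaptive attacks [9], and Hooda et al. [10] prove limits on their detection rates. We know of no earlier separation in training sample complexity between stateful and frozen OOD detectors.

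**Adaptive data analysis.** Updating a public estimate only when it disagrees with secret data is the principle behind private multiplicative weights [13] and the reusable holdout [12]. Step 2 is the sparse vector technique [14], and Lemma 6(i) is a description-length bound as in [12]. The usual analyses pay for each of the $O(\sqrt d/\gamma)$ updates, which would leave a polynomial dependence on $d$. The new step is to make the cost of each update proportional to $\gamma/\sqrt d$ in every direction that passes the screen, so that the dimension cancels.

**Universal attacks.** Quadratic query barriers are known for statistical queries [16] and, following [17], for linear sketches [18,19]. Those attacks target estimators that must answer arbitrary queries accurately. An OOD detector may reject anything atypical, so our attack must also keep its own queries acceptable. Building an attack one random increment at a time appears in [20], and bounds on the Fisher information of a single bit appear in [21].

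## 6 Conclusion

In the Gaussian model of ATOM, an attacker's queries can take the place of an auxiliary pool. They reduce the ID sample complexity from polynomial in $\min\{T,d\}$ to as little as one example.

Our results assume a known spherical covariance and a secret training sample, and they make no empirical claim about image detectors. Two quantitative questions remain open. For $T\gg d^2/\gamma^4$, we locate the frozen sample complexity only between $d/\gamma^4$ and $d/\gamma^2$. For $\gamma\ll\sqrt{\log T}$, we do not know whether the dependence on $\log T$ in (3) is optimal.

## References

1. J. Chen, Y. Li, X. Wu, Y. Liang, S. Jha. ATOM: Robustifying out-of-distribution detection using outlier mining. ECML PKDD, 2021. arXiv:2006.15207.
2. D. Hendrycks, M. Mazeika, T. Dietterich. Deep anomaly detection with outlier exposure. ICLR, 2019.
3. Y. Ming, Y. Fan, Y. Li. POEM: Out-of-distribution detection with posterior sampling. ICML, 2022.
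4. X. Du, Z. Fang, I. Diakonikolas, Y. Li. How does unlabeled data provably help out-of-distribution detection? ICLR, 2024.
5. M. Kloft, P. Laskov. Security analysis of online centroid anomaly detection. JMLR, 2012.
6. V. B. Balachandran. Self-poisoning in adaptive out-of-distribution detection. arXiv:2607.21673.
7. S. Chen, N. Carlini, D. Wagner. Stateful detection of black-box adversarial attacks. arXiv:1907.05587.
8. H. Li et al. Blacklight: Scalable defense for neural networks against query-based black-box attacks. USENIX Security, 2022.
9. R. Feng et al. Stateful defenses for machine learning models are not yet secure against black-box attacks. CCS, 2023.
10. A. Hooda et al. Theoretically principled trade-off for stateful defenses against query-based black-box attacks. arXiv:2307.16331.
11. G. Głuch, R. Urbanke. Query complexity of adversarial attacks. ICML, 2021.
12. C. Dwork et al. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
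13. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
14. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
15. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
16. T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
17. M. Hardt, D. Woodruff. How robust are linear sketches to adaptive inputs? STOC, 2013.
18. S. Ahmadian, E. Cohen, U. Stemmer. The cost of compression: Tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation. arXiv:2507.16345.
19. E. Cohen, U. Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008.
20. O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure. SODA, 2020.
21. L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
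22. J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: Splitting a single data point. arXiv:2112.11079.
23. B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.

# Supplementary Material

## A Theoretical Analysis

Throughout, $\xi$ denotes a standard Gaussian vector in $\mathbb R^d$. We use the following bounds from [23], valid for $s>0$:
$$\Pr[\|\xi\|^2\ge d+2\sqrt{ds}+2s]\le e^{-s},\qquad \Pr[\|\xi\|^2\le d-2\sqrt{ds}]\le e^{-s}. \tag{4}$$
Taking $s=\gamma^2/16$ gives $\Pr[\|\xi\|^2>d+20h]\le e^{-\gamma^2/16}$.

### A.1 Attacking a Frozen Detector

**Proof of Theorem 1.** We may assume $\gamma\le\sqrt d/10$, since otherwise the bound is vacuous. Draw $\mu\sim\mathcal N(0,I)$. It suffices to bound the errors averaged over $\mu$.

**Smoothing.** For the trained function $f$, let $F(m,a)=\mathbb E_\xi f(m+\sqrt a\,\xi)$. Write $\nabla$ and $\Delta$ for derivatives in $m$. For $a\ge1/4$,
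$$\partial_aF=\tfrac12\Delta F,\quad |\partial_aF|\le C\sqrt d,\quad |\partial_a^2F|\le Cd,\quad \|\nabla^2F\|_{\rm op}\le C,\quad \|\nabla F\|^2\le4F(1-F). \tag{5}$$
To check these, put $S=(\|\xi\|^2-d)/(2a)$ and differentiate the Gaussian density:
$$\partial_aF=\mathbb E[fS],\qquad \partial_a^2F=\mathbb E\Big[f\Big(S^2+\frac{d-2\|\xi\|^2}{2a^2}\Big)\Big],$$
$$\nabla F=\frac{\mathbb E[(f-F)\xi]}{\sqrt a},\qquad \nabla^2F=\frac{\mathbb E[f(\xi\xi^\top-I)]}{a}.$$
Then apply Cauchy–Schwarz, with $0\le f\le1$ and $\mathrm{Var}f\le F(1-F)$.

**The attack.** Set
$$N=\min\{T-1,nd\}\ge2,\quad \eta=\frac1{\sqrt{2N}},\quad \beta=\frac{8\gamma}{N\sqrt d},\quad a_t=1-t\eta^2+t\beta .$$
Thus $\eta\le1/2$, and $a_t\ge1/2$ for $t\le N$. Start from $r_0=0$. In round $t=0,\dots,N$, put $m_t=\mu+r_t$, draw independent standard Gaussians $\xi_t,\xi_t'$, and submit
$$x_t=m_t+\tfrac12\xi_t+\sqrt{a_t-\tfrac14}\;\xi'_t .$$
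Let $P_t$ project onto $r_t^\perp$, and let $R_t=I-2P_t$. Update
$$r_{t+1}=\begin{cases}r_t+\eta\xi_t&\text{if }x_t\text{ is accepted},\\ r_t+\eta R_t\xi_t&\text{otherwise.}\end{cases}$$

**The last query is far.** The matrix $R_t$ is orthogonal and fixes $r_t$, so $\|r_{t+1}\|=\|r_t+\eta\xi_t\|$ in both cases. By induction and rotation invariance, $\|r_t\|^2$ has the law of $t\eta^2\|\xi\|^2$. Hence $\|x_N-\mu\|^2$ has the law of $(1+8\gamma/\sqrt d)\|\xi\|^2$.

For $0\le s\le1/10$ we have $(1+8s)(1-s)^2\ge(1+2s)^2$. Taking $s=\gamma/\sqrt d$ and using (4),
$$\Pr[\|x_N-\mu\|\le\sqrt d+2\gamma]\le\Pr[\|\xi\|\le\sqrt d-\gamma]\le e^{-\gamma^2/4}. \tag{6}$$

It remains to show that $x_N$ is usually accepted. Define
$$\psi_t=\mathbb EF(m_t,a_t),\qquad \Gamma_t=\mathbb E\|P_t\nabla F(m_t,a_t)\|^2 .$$
Then $\psi_t$ is the probability that $x_t$ is accepted, and $\psi_0\ge1-\mathrm{FNR}_T$. Let $\mathcal H_t$ consist of the training examples $X_1,\dots,X_n$, the function $f$, and the vectors $\xi_s$ and answers for $s<t$. It determines $r_t$ and $P_t$. It does not include the vectors $\xi'_s$.

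**The gain from steering.** Condition on $\mu$ and $\mathcal H_t$, and set
$$b(\xi)=F(m_t+\xi/2,\ a_t-1/4),\qquad \phi(\xi)=F(m_t+\eta\xi,\ a_t-\eta^2).$$
The acceptance probability given $\xi_t$ is $b(\xi_t)$. Also $\phi=Ub$, where
$$Ub(\xi)=\mathbb E_{\xi'}\,b\big(2\eta\xi+\sqrt{1-4\eta^2}\,\xi'\big).$$
This Ornstein–Uhlenbeck operator multiplies Hermite polynomials of degree $j$ by $(2\eta)^j$, and it commutes with composition by $R_t$. With $b^-=(b-b\circ R_t)/2$, the conditional mean of $F(m_{t+1},a_t-\eta^2)$ is
$$\mathbb E[b\phi+(1-b)\,\phi\circ R_t]=F(m_t,a_t)+2\,\mathbb E[b^-Ub^-].$$
Every Hermite degree contributes nonnegatively to the last term. Since $\mathbb E[b^-\xi]=\frac12P_t\nabla F(m_t,a_t)$, degree one contributes $\eta\|P_t\nabla F(m_t,a_t)\|^2$. Therefore
$$\mathbb EF(m_{t+1},a_t-\eta^2)\ge\psi_t+\eta\Gamma_t. \tag{7}$$

**The loss from inflation.** The posterior density of $\mu$ given $\mathcal H_t$ is
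$$\pi(\mu)\propto e^{-\|\mu\|^2/2}\prod_{i\le n}e^{-\|X_i-\mu\|^2/2}\prod_{s<t}\ell_s(\mu).$$
Here $\ell_s(\mu)$ is $F(\mu+r_s+\xi_s/2,\ a_s-1/4)$ or one minus this value, according to answer $s$. Thus
$$\nabla\log\pi=-\mu+\sum_i(X_i-\mu)+\sum_{s<t}\nabla\log\ell_s .$$
Under the joint law, the summands are martingale differences in the order written. By (5), each $\nabla\log\ell_s$ has conditional second moment $\|\nabla F\|^2/(F(1-F))\le4$. (If $F\in\{0,1\}$, that summand vanishes.) Hence
$$\mathbb E\|\nabla\log\pi\|^2\le(n+1)d+4N\le6nd .$$

Now integrate by parts in $\mu$, conditionally on $\mathcal H_t$. This is valid because $\pi$ is a Gaussian density times a bounded smooth function with bounded gradient. We obtain
$$\mathbb E\,\mathrm{tr}\big(P_t\nabla^2F(m_t,a_t)\big)=-\mathbb E\langle P_t\nabla F(m_t,a_t),\nabla\log\pi\rangle\ge-\sqrt{6nd\,\Gamma_t}.$$
Since $I-P_t$ has rank at most one, (5) gives
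$$\mathbb E\,\Delta F(m_t,a_t)\ge-\sqrt{6nd\,\Gamma_t}-C. \tag{8}$$

**Combining the two.** We have $a_t-\eta^2=a_{t+1}-\beta$. Taylor's formula in $a$, with (5) and (7), yields
$$\psi_{t+1}\ge\psi_t+\eta\Gamma_t+\tfrac\beta2\,\mathbb E\,\Delta F(m_{t+1},a_{t+1})-C\beta^2d .$$
Sum over $t<N$. Bound the last Laplacian by (5) and the others by (8):
$$\psi_N\ge\psi_0+\sum_{t=1}^{N-1}\Big(\eta\Gamma_t-\tfrac\beta2\sqrt{6nd\,\Gamma_t}\Big)-C\big(N\beta+\beta\sqrt d+N\beta^2d\big).$$
Completing the square shows that each summand is at least $-6nd\beta^2/(16\eta)$. Substituting the parameters,
$$\psi_N\ge\psi_0-C\Big(\frac{\gamma^2n}{\sqrt N}+\frac\gamma{\sqrt d}+\frac{\gamma^2}N\Big)\ge\psi_0-C\gamma^2\Big(\frac n{\sqrt T}+\sqrt{\frac nd}\Big).$$
By (6), $\mathrm{FPR}_T\ge\psi_N-e^{-\gamma^2/4}$, which proves the theorem. ∎

### A.2 A Matching Frozen Detector

**Proof of Proposition 2.** Take $u_0,y$ as in Section 3.1. Put $g=y-\mu$, $w=\mu-u_0$ and $z=x-u_0$. Reject if $\|z\|>4\sqrt d$. Otherwise draw a fresh $\zeta\sim\mathcal N(0,h^2)$ and accept when
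$$\|z\|^2-2\langle z,y-u_0\rangle+vd+\zeta\le d+30h .$$
The left side equals $\|x-\mu\|^2+(vd-\|w\|^2)-2\langle z,g\rangle+\zeta$.

Reveal $u_0$ and these noisy scores to the attacker, and let $\kappa=vd/h^2=1200/(n\gamma^2)$. Each score is a linear measurement of $g$ with Gaussian noise. The posterior of $g$ therefore stays Gaussian with covariance at most $vI$, and each score carries at most $\frac12\log(1+64\kappa)\le32\kappa$ nats about $g$. It follows that $I(z_t;g)\le32T\kappa$.

A standard normal $Z$ has $\mathbb Ee^{Z^2/4}=\sqrt2$. The Donsker–Varadhan inequality then gives
$$\mathbb E\big[\langle z_t,g\rangle^2\,\mathbb I\{\|z_t\|\le4\sqrt d\}\big]\le16vd\,\big(4I(z_t;g)+2\log2\big)\le Ch^2(T\kappa^2+\kappa).$$
Under the hypotheses, each of the following fails with probability at most $0.01$:

- $|\langle z_t,g\rangle|\le h$, if the norm test is passed;
- $|vd-\|w\|^2|\le h$;
- $|\zeta|\le3h$;
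- $\|x_t-\mu\|^2\le d+20h$, if the round is honest.

When they all hold, the score is within $6h$ of $\|x_t-\mu\|^2$, and an honest input passes the norm test. Far inputs are then rejected and honest inputs accepted. ∎

### A.3 Learning with Query Mining

Assume (3), and write
$$g=y-\mu,\qquad g'=y'-\mu,\qquad w=\mu-u_0,\qquad k=\lceil3600\,d/h\rceil .$$
We have $vdL/h^2=1200L/(n\gamma^2)$ and $d/h^2=400/\gamma^2$. By enlarging $C$ in (3), we can therefore make each of
$$\sqrt{vdL}/h,\qquad kvL/h,\qquad k/h \tag{9}$$
smaller than any prescribed absolute constant.

For the current state, put $A=\|\mu-u\|^2$ and $D=\|(I-\Pi)w\|^2$. From (2),
$$\mu-u=(I-\Pi)w-\Pi g,\qquad A=D+\|\Pi g\|^2, \tag{10}$$
$$\hat A-A=(vd-\|w\|^2)-2\langle\Pi w,g\rangle-2\|\Pi g\|^2. \tag{11}$$

We first show that the public state cannot be poisoned.

**Lemma 5.** *There is an event $\mathcal E_1$ of probability at least $1-6Te^{-L}$ on which every state with $\dim W\le k$ satisfies*
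$$\|\Pi g\|\le\sqrt h/100,\qquad |\hat A-A|\le h/100,\qquad A\le4d,$$
*and every input mined from such a state satisfies $|\langle z,g\rangle|\le h/50$.*

*Proof.* Condition on all sources of randomness other than $g$. Let $e_1,e_2,\dots$ be the orthonormal vectors by which $W$ successively grows. When the interaction ends, extend them to a basis by a fixed rule. Put $\zeta_j=\langle g,e_j\rangle$.

The interaction uses $y$ only through $\Pi y$, so $e_j$ is a function of $\zeta_1,\dots,\zeta_{j-1}$. Given these values, the component of $g$ orthogonal to $e_1,\dots,e_{j-1}$ is still a centered spherical Gaussian. Hence the $\zeta_j$ are independent $\mathcal N(0,v)$ variables.

Except with total probability $(2T+4)e^{-L}$, we have
$$\big|\|w\|^2-vd\big|\le2v(\sqrt{dL}+L),\qquad \max_{j\le\min\{T,d\}}|\zeta_j|\le\sqrt{2vL},$$
$$\max_j\Big|\sum_{i\le j}\langle w,e_i\rangle\zeta_i\Big|\le\|w\|\sqrt{2vL}.$$
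The first bound follows from (4). The third is the exponential maximal inequality for a martingale with conditionally Gaussian increments and total conditional variance $v\|w\|^2$.

These bounds give $\|\Pi g\|^2\le2kvL$ and $|\langle\Pi w,g\rangle|\le\|w\|\sqrt{2vL}$. The three claims about the state now follow from (9)–(11), using $v\le3$ and $h\le d/20$.

For a mined input, $(I-\Pi)z$ is zero or a multiple of the next vector $e_j$. Since the input passed the screen,
$$|\langle z,g\rangle|\le\sqrt h\,\|\Pi g\|+4\sqrt d\sqrt{2vL}\le h/50. \qquad∎$$

In particular, such states satisfy $A\le1.01H$.

The next lemma controls what the attacker can do with information about $y'$. Fix a round $t$, and condition on all sources of randomness except $g'$ and the Laplace variables. Let $\omega\in\{0,1\}^{t-1}$ record which earlier inputs were mined. The inputs, the public states and the log, up to and including the arrival of $x_t$, are then functions of $\omega$.

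**Lemma 6.** *Let $\Omega$ be a set of records with fewer than $k$ ones, and let $a=a(\omega)\in\mathbb R^d$.*

*(i) We have*
$$\Pr\big[\omega\in\Omega,\ |\langle a,g'\rangle|>\|a\|\sqrt{2vkL}\big]\le2e^{-L}.$$

*(ii) Suppose that, for every $\omega\in\Omega$, we have $\|a\|\le6\sqrt d$ and $|\langle a,z_s\rangle|\le MH_s$ for every log entry. Then for $\theta>0$,*
$$\Pr\big[\omega\in\Omega,\ |\langle a,g'\rangle|\ge\theta\big]\le2\exp\Big(-\frac{\theta^2}{72vd}+\frac{2kML\theta}{d}\Big).$$

*Proof.* (i) There are at most $T^{k-1}\le e^{(k-1)L}$ such records. For each fixed record, the Gaussian tail is at most $2e^{-kL}$. Take a union bound.

(ii) Fix $\omega\in\Omega$, and write $p(\omega\mid g')$ for its probability over the Laplace variables. Put $\lambda=\theta/(36d)$. Along this record, replacing $g'$ by $g'-\lambda a$ changes each statistic $|\langle z_s,y'-u_s\rangle|/H_s$ by at most $\lambda M$.

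The logged rounds split into at most $k$ blocks. Each block uses one value of $\rho$, and only its last round can be mined. In each block, increase $\rho$ by $\lambda M$, and increase the variable $\nu$ of the mined round, if there is one, by $2\lambda M$.

This translation maps noise values that produce $\omega$ under $g'$ to noise values that produce $\omega$ under $g'-\lambda a$. It changes their density by a factor of at most $e^{48L\lambda M}$ per block. Thus
$$p(\omega\mid g')\le e^{48kML\lambda}\,p(\omega\mid g'-\lambda a).$$

Let $\varphi$ be the density of $g'$. Since $\lambda\|a\|^2\le\theta$, on the set $\langle a,g'\rangle\ge\theta$ we have
$$\frac{\varphi(g')}{\varphi(g'-\lambda a)}=\exp\Big(\frac{\lambda^2\|a\|^2-2\lambda\langle a,g'\rangle}{2v}\Big)\le e^{-\lambda\theta/(2v)}.$$
Multiply the two inequalities and integrate over that set:
$$\Pr[\text{the record is }\omega,\ \langle a,g'\rangle\ge\theta]\le e^{-\lambda\theta/(2v)+48kML\lambda}\,\Pr[\text{the record is }\omega].$$
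Sum over $\omega\in\Omega$, and repeat the argument for $-a$. ∎

Let $\mathcal E_2$ be the event that all Laplace variables used in comparisons have absolute value at most $1/16$. It fails with probability at most $2Te^{-L}$.

Call a round *accurate* if its input fails the screen or satisfies $|\langle z,g'\rangle|\le H/8$. On $\mathcal E_2$, an accurate round whose input passes the screen obeys
$$\text{mined}\ \Rightarrow\ |\langle z,\mu-u\rangle|\ge H/4,\qquad \text{not mined}\ \Rightarrow\ |\langle z,\mu-u\rangle|\le3H/4. \tag{12}$$

**Lemma 7.** *Suppose $\mathcal E_1\cap\mathcal E_2$ holds and the first $t$ rounds are accurate. Then fewer than $k$ of their inputs are mined, and each of their log entries satisfies*
$$|\langle\mu-u_s^+,z_s\rangle|\le H_s. \tag{13}$$

*Proof.* Consider any of the first $k$ mined inputs. By (10), (12) and Lemma 5,
$$|\langle z,(I-\Pi)w\rangle|\ge H/4-\|\Pi z\|\,\|\Pi g\|\ge H/5 .$$
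Also $D+h\le A+h\le3H$. Adding $z$ to $W$ therefore decreases $D$ by
$$\frac{\langle z,(I-\Pi)w\rangle^2}{\|(I-\Pi)z\|^2}\ge\frac{H^2}{400d}\ge\frac{(D+h)^2}{3600d}.$$
So $1/(D+h)$ increases by at least $1/(3600d)$. This quantity stays in $(0,1/h]$, so $k$ such increases are impossible.

For an input that is not mined, (13) follows from (12). For a mined input, $z_s$ lies in the updated subspace. Then (10) gives $\langle\mu-u_s^+,z_s\rangle=-\langle g,z_s\rangle$, and Lemma 5 applies. ∎

**Lemma 8.** *The probability that $\mathcal E_1\cap\mathcal E_2$ holds and some round is inaccurate is at most $4Te^{-L}$.*

*Proof.* Suppose $\mathcal E_1\cap\mathcal E_2$ holds and $t$ is the first inaccurate round. Then $x_t$ passes the screen. By Lemma 7, the record has fewer than $k$ ones.

Put $M=2+160\sqrt L/\gamma$. The screen, Lemma 5 and (13) give
$$\|x_t-\mu\|\le6\sqrt d,\qquad |\langle x_t-\mu,z_s\rangle|\le2H_s+8\sqrt{dL}\le MH_s \tag{14}$$
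for every earlier log entry. Under the conditioning of Lemma 6, let $\Omega$ be the set of records that have fewer than $k$ ones and satisfy (14). We have just shown that the actual record lies in $\Omega$.

Since $z=(x_t-\mu)+(\mu-u)$, inaccuracy implies
$$|\langle x_t-\mu,g'\rangle|>h/16\qquad\text{or}\qquad|\langle\mu-u,g'\rangle|>H/16 .$$

For the first alternative, apply Lemma 6(ii) with $a=x_t-\mu$ and $\theta=h/16$. The factor $k\theta/d$ is bounded by an absolute constant, which is where the dimension cancels. The resulting probability is at most $2\exp(-c'n\gamma^2+C'ML)$ for absolute constants $c',C'$. By (3), this is at most $2e^{-L}$.

For the second alternative, $A\le2H$ and (9) give $\|\mu-u\|\sqrt{2vkL}\le H/16$. Lemma 6(i) with $a=\mu-u$ bounds its probability by $2e^{-L}$. Summing over $t$ finishes the proof. ∎

**Proof of Theorem 3.** Let $\mathcal E_3$ be the event that every honest input $x_t$ satisfies $|\langle x_t-\mu,z_s\rangle|\le8\sqrt{dL}$ for all earlier log entries. Since $\|z_s\|\le4\sqrt d$, it fails with probability at most $T^2e^{-2L}\le Te^{-L}$.

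Let $\mathcal E$ be the event that $\mathcal E_1,\mathcal E_2,\mathcal E_3$ hold and all rounds are accurate. Then
$$\Pr[\mathcal E]\ge1-13Te^{-L}\ge1-\alpha .$$
On $\mathcal E$, Lemma 7 shows that fewer than $k=O(\sqrt d/\gamma)$ inputs are mined. Lemma 5 therefore applies throughout.

**Far inputs are rejected.** Suppose $x$ is mined. Then $u^+-u$ is orthogonal to $u-u_0$, so $\hat A^+=\hat A-\|u^+-u\|^2$. Also $y-u^+$ is orthogonal to $z$. By (1), the score equals
$$\|z\|^2-2\langle z,y-u\rangle+\hat A=\|x-\mu\|^2-2\langle z,g\rangle+(\hat A-A). \tag{15}$$
By Lemma 5, this is within $h$ of $\|x-\mu\|^2$.

Suppose instead that $x$ passes the screen and is not mined. Then (1) and (12) give
$$\|x-\mu\|^2\le\|z\|^2+1.5H+1.01H\le\|z\|^2+3H .$$
In both cases an accepted input has $\|x-\mu\|^2\le d+31h$, so it is not far.

**Honest inputs are accepted.** Let $x=\mu+\xi$ be honest. Condition on any past with $\dim W\le k$ and $A\le2H$, both of which hold on $\mathcal E$. Except with probability $4e^{-c\gamma^2}$,
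$$\|\xi\|^2\le d+20h,\qquad \|\Pi\xi\|\le0.9\sqrt h,\qquad |\langle\xi,\mu-u\rangle|\le H/10. \tag{16}$$
Indeed, we may assume $k\le h/4$ by (9). The three failure probabilities are then at most $e^{-\gamma^2/16}$, $e^{-0.08h}$ and $2e^{-H/400}$, and $H\ge h\ge\gamma^2/20$.

Assume $\mathcal E$ and (16). The input passes the first two tests of the screen, because
$$\|z\|\le\|\xi\|+\sqrt A\le4\sqrt d,\qquad \|\Pi z\|=\|\Pi\xi-\Pi g\|\le\sqrt h .$$
It passes the third by (13) and $\mathcal E_3$.

If $x$ is mined, (15) bounds its score by $d+21h$. If it is not mined, (12) gives
$$A+\langle\xi,\mu-u\rangle=\langle z,\mu-u\rangle\le3H/4 .$$
Then $A\le0.85H$, so $\hat A<H$ and hence $H=h$. The score is at most
$$\|\xi\|^2+0.2h+0.85h+3h\le d+25h .$$
In both cases $x$ is accepted. ∎

**Proof of Corollary 4.** Run one independent copy of MOAT per class, with $n=1$ and failure parameter $\alpha/K$. Give every input to every copy, and accept if any copy accepts. For copy $j$, regard the other copies and the honest users of other classes as part of the attacker.

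The assumed margin implies (3) and $4KTe^{-c\gamma^2}\le\alpha$. By Theorem 3 and a union bound, with probability at least $1-2\alpha$ no copy accepts an input far from its own mean, and each honest input is accepted by the copy for its class. ∎
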